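# Stable Oscillations and Chaos in Projective Clustering Networks with Adaptive Delay and Graded Similarity

Claude

*Autonomous unpublished manuscript*

The PART-D network finds projective clusters by delaying, and thereby weakening, the signals that disagree with a stored template. With a binary measure of agreement, the weights of the winning neuron are known to converge under a constant input. We show that this guarantee does not extend to the class of graded measures proposed with the model, whatever the time constants of learning. For any values of these constants and any positive rate of signal loss, we construct smooth monotone similarity functions for which, in sufficiently high dimension, the delays and weights approach a stable limit cycle. This occurs for open sets of inputs and initial weights, and the projective subspace changes forever. Three input dimensions suffice when bottom-up learning is fast enough, and two never do. In sufficiently high dimension, the winner's learning equations can also realize the suspension of any hyperbolic attractor of a diffeomorphism in Euclidean space. In all these examples the similarity functions depend on the network parameters. Without signal loss, every recurrent solution is an equilibrium.

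## 1 Introduction

A network that is shown one pattern for a long time should eventually decide what it has seen. In projective clustering the decision has two parts: the cluster to which the pattern belongs, and the coordinates that matter for that cluster. A clustering algorithm can be read off from the network's differential equations only if both parts settle down.

Adaptive resonance theory (ART) was designed for stable learning (Carpenter & Grossberg, 1987; see Brito da Silva, Elnabarawy, & Wunsch, 2019, for a survey). Cao and Wu (2002, 2004) developed its projective version, PART. Wu, Zivari-Piran, Hunter, and Milton (2011) replaced the hidden layers of PART by adaptive delays and signal loss, obtaining PART-D (see also Gan, Yin, Wang, & Wu, 2014). Under suitable conditions, they showed that one neuron wins, its weights converge, and its projective subspace shrinks to a fixed set of coordinates.

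Their analysis uses a similarity measure with values 0 and 1. In their concluding section they propose a product of two monotone functions in its place, and they leave the resulting dynamics open. One would expect convergence to survive, at least if the template changes much more slowly than the delays and bottom-up weights. Linearization supports this expectation: we show that in this regime no equilibrium can undergo a Hopf bifurcation.

Nevertheless, for every choice of the learning time constants, there are graded measures for which the network has a stable limit cycle. The cycle is reached from the usual state of zero delay, with a single winner that is never reset. Other graded measures give the winner's learning equations any prescribed hyperbolic attractor as a return map. Thus no condition on the time constants alone gives convergence for the proposed class. We know of no earlier published example of nonconvergence for this model.

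Section 2 reviews related work, and section 3 gives the equations. Section 4 states the results and constructs the limit cycle. Section 5 constructs general attractors, and section 6 shows what the examples cannot do without. Section 7 discusses their scope.

## 2 Convergence and Complexity in Competitive Networks

**2.1 Networks That Converge.** Grossberg (1978) proved a consensus theorem for scalar populations that compete through one common signal. Cohen and Grossberg (1983) found a Lyapunov function for symmetric competition. Hirsch (1985) showed that cooperative systems have no attracting cycles. We adapt the last two arguments in section 6.

**2.2 Networks with Prescribed Dynamics.** Smale (1976) embedded arbitrary dynamics in competitive systems, using freely chosen interaction functions and an attracting simplex. Vakulenko (2000), developing Poláčik's method of realization of vector fields, obtained arbitrary hyperbolic dynamics in Hopfield networks. Vakulenko and Radulescu (2012) did so for networks of centers and satellites. We borrow the general plan of these works: reduce to a slow manifold, approximate by sigmoids, and use the persistence of hyperbolic sets.

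**2.3 PART-D Networks.** Those constructions can choose how different units interact. The input channels of a PART-D neuron have no such freedom. They obey the same equations, share the same two monotone functions, and communicate only through one sum, as in Grossberg's theorem.

What distinguishes PART-D is a feedback loop within each channel. Greater similarity shortens the delay, a shorter delay delivers a stronger signal, and a stronger signal moves the template toward the input. The loop has two stages, so the template keeps moving for a while after the similarity has reversed. We use this lag to drive a rotation. Different phases of the rotation then let the single sum transmit an arbitrary connection matrix.

## 3 PART-D with Graded Similarity

There are $m$ input neurons, indexed by $i$, and finitely many committed cluster neurons, indexed by $j$. Under the standing assumptions of Wu et al. (2011), the equations are

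$$
\begin{aligned}
\epsilon_p\dot x_i&=-x_i+I_i,\\
\epsilon_c\dot y_j&=-y_j+(1-y_j)[f_c(y_j)+T_j]-Cy_j\sum_{l\ne j}f_c(y_l),\\
T_j&=D\sum_i z_{ij}f_p(x_i(t-\tau_{ij}))e^{-\alpha\tau_{ij}},\\
\beta\dot\tau_{ij}&=-\tau_{ij}+E(1-h_{ij}),\\
\gamma\dot w_{ji}&=f_c(y_j)\big[-w_{ji}+f_p(x_i(t-\tau_{ij}))e^{-\alpha\tau_{ij}}\big],\\
\delta\dot z_{ij}&=f_c(y_j)\Big[L(1-z_{ij})h_{ij}-z_{ij}(1-h_{ij})-z_{ij}\sum_{l\ne i}h_{lj}\Big].
\end{aligned}\tag{3.1}
$$

The constants are positive, and $E<1$. The function $f_p$ is nondecreasing and Lipschitz, and $f_c$ is the indicator of $[\eta_c,\infty)$. Initially $x_i(-1)=y_j(0)=\tau_{ij}(0)=0$. An active neuron $j$ is reset if $\sum_i h_{ij}$ falls below the vigilance $\rho$. Its projective subspace at threshold $\theta$ is $\{i:z_{ij}\ge\theta\}$.

We use the proposed graded measure

$$h_{ij}=M(|f_p(x_i)-w_{ji}|)\,N(z_{ij}).$$

We call $(M,N)$ a *graded pair* if $M:[0,\infty)\to[0,1]$ is smooth and nonincreasing, $N:[0,1]\to[0,1]$ is smooth and nondecreasing, $M(0)=N(1)=1$, and $M(\infty)=N(0)=0$. Smooth means $C^\infty$.

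Suppose neuron $J$ is active and the input layer has settled, with *signals* $a_i=f_p(I_i)>0$. Put

$$u_i=1-\tau_{iJ}/E,\qquad w_i=w_{Ji}/a_i,\qquad z_i=z_{iJ},\qquad \ell(u)=e^{-\alpha E(1-u)}.$$

On the forward invariant cube $[0,1]^{3m}$ we obtain the *learning equations*

$$
\begin{gathered}
\beta\dot u_i=h_i-u_i,\qquad \gamma\dot w_i=\ell(u_i)-w_i,\qquad
\delta\dot z_i=[L-(L-2)z_i]h_i-(1+H)z_i,\\
h_i=M(a_i(1-w_i))N(z_i),\qquad H=\sum_i h_i .
\end{gathered}\tag{3.2}
$$

We call the triple $(u_i,w_i,z_i)$ a *channel*.

## 4 Performance of PART-D with Graded Similarity

A *hyperbolic attractor* is a compact invariant set that is uniformly hyperbolic and asymptotically stable. For a flow, we require that it contain no equilibrium.

**Theorem 1.** *Fix $\alpha,\beta,\gamma,L>0$ and $E\in(0,1)$. Assume either that (a) $\delta>0$ is arbitrary and $m$ is a sufficiently large multiple of 3, or that (b) $m=3$ and $\delta$ is sufficiently small. Then there are a graded pair and a nonempty open set of signals for which equations 3.2 have a hyperbolic attracting periodic orbit with the following properties:*

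*i. Sustained oscillation: Every $h_i$ sweeps an interval of length greater than $1/6$. No delay or weight is constant.*

*ii. Nonconvergence of the projective subspace: For some $\theta<L/(L+m-1)$, the dimension of the projective subspace takes both values $m$ and $2m/3$ in every period.*

*iii. Attraction from zero delay: For each of these signals there is a nonempty open set of initial weights of neuron $J$ with the following property. If $\eta_c<1/2$, $\rho\le m/2$, and*

$$D\sum_i z_{ij}(0)a_i<\frac{\eta_c}{1-\eta_c}<De^{-\alpha E}\sum_i z_{iJ}(0)a_i\qquad(j\ne J),\tag{4.1}$$

*then for small $\epsilon_p,\epsilon_c$, neuron $J$ is the only one activated in system 3.1. It stays active, is never reset, and its delays and weights approach the periodic orbit.*

Condition 4.1 says that $J$ is a clear winner. The bound on $\theta$ is the one assumed by Wu et al. (2011). Hence their conclusions iv (learning at infinity) and vii (convergence of the projective subspace) both fail for graded measures.

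**Theorem 2.** *Fix $\alpha,\beta,\gamma,\delta,L>0$ and $E\in(0,1)$. Let $\Phi$ be a smooth diffeomorphism between open subsets of $\mathbb R^d$, with a hyperbolic attractor $\mathcal A_0$. Then there are a dimension $m$, a graded pair, and a nonempty open set of signals for which the following holds:*

*iv. Prescribed dynamics: Equations 3.2 have a hyperbolic attractor that is orbit equivalent to the suspension of $\Phi|_{\mathcal A_0}$. On it, $H>m/2$.*

For example, $\mathcal A_0$ may be the Smale–Williams solenoid or the Plykin attractor. The attractors in both theorems persist under $C^1$-small changes of $M$ and $N$.

**Theorem 3.** *For every graded pair and all positive signals, equations 3.2 have the following properties:*

*v. Three dimensions are necessary: If $m\le2$, no nonconstant periodic orbit is attracting.*

*vi. Signal loss is necessary: If $\alpha=0$, every recurrent solution is an equilibrium.*

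*vii. No oscillatory instability: If $\delta\le\min\{1,L\}(\beta+\gamma)$, then at every equilibrium all nonreal eigenvalues have negative real part.*

**4.1 Proof of Theorem 1.** We first construct a rotation on a circle (lemma 1). We then realize the circle in a system with a conserved sum (lemma 2), and realize that system in equations 3.2 (lemma 3). The appendix states the standard persistence results P1–P3 used in these steps.

The channels will form $r\ge3$ groups, indexed from now on by $j$. Theorem 1 uses $r=3$. We allow further groups for use in section 5.

Let $b$ be a smooth positive function on $(0,1)$ such that

$$b(v)<2b(v')\quad\text{for } v,v'\in[0.25,0.95],\ |v-v'|\le0.1.\tag{4.2}$$

Put $(\bar v_1,\bar v_2,\bar v_3)=(0.35,0.6,0.85)$. For an angle $\phi$ and $j\le3$, define

$$\phi_j=\phi+\tfrac{2\pi}{3}(j-1),\qquad X_j(\phi)=\bar v_j+\tfrac1{10}\cos\phi_j,\qquad G=\sum_{j\le3}\frac{(X_j')^2}{b(X_j)}>0.$$

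Derivatives are taken in radians, although we name particular angles in degrees. For a $2\pi$-periodic function $A$, put

$$\mathcal SA(\phi)=\sum_{j\le3}[A(\phi_j)+A(-\phi_j)].$$

A *phase system* is a system

$$
\begin{aligned}
G(\phi)\dot\phi&=A(\phi)+X_1'(\phi)\mu_1(w_1)+\sum_{j=4}^rP_j'(\phi)\mu_j(w_j),\\
\beta\dot u_1&=X_1(\phi)-u_1,\qquad \gamma\dot w_1=\ell(u_1)-w_1,\\
\beta\dot u_j&=P_j(\phi)-u_j,\qquad \gamma\dot w_j=u_j-w_j\qquad(j\ge4).
\end{aligned}\tag{4.3}
$$

Here $A$ is smooth with $\mathcal SA=0$, each $\mu_j$ is smooth and nondecreasing, and each $P_j$ is a smooth nondecreasing function of $\cos3\phi$.

To keep the channels of a group together, we need one more property. An attractor of system 4.3 *contracts on average* if there are $\omega>0$ and a smooth $\chi$ with $\chi'>0$ such that the functions

$$\nu_j(\phi)=-10\,b(X_j)\,\chi'(\cos3\phi)\,(12\cos^2\phi_j-3),\qquad j\le3,$$

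satisfy the following along every solution in the attractor:

C1: $\int_0^\omega\nu_j(\phi(t))\,dt<0$ for $j=1,2,3$.

C2: If $w_1(0)\in\operatorname{supp}\mu_1'$, the mean of $\nu_1(\phi(\cdot))$ over $[0,t]$ is negative for every $t\in[0,\omega]$. At $t=0$ the mean is understood as $\nu_1(\phi(0))$.

By compactness, these inequalities hold with a uniform margin. They therefore survive uniformly small changes of $(\phi,w_1)$ on $[0,\omega]$ and of the functions $\nu_j$.

**Lemma 1.** *Rotation driven by the template: For $r=3$, there are phase systems having a hyperbolic attracting periodic orbit of arbitrarily large period $\omega$, with the following properties. The angle makes one turn per period, with $\dot\phi>0$. The orbit contracts on average, and its basin contains a point with $u_1=1$ and $w_1\in(0,1)$. On the orbit, $w_1\in\operatorname{supp}\mu_1'$ only when $\phi$ is within $1^\circ$ of $5^\circ$ or $125^\circ$, and $\mu_1(w_1)=0$ when $\phi=0$.*

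**Proof.** We write $u,w$ for $u_1,w_1$.

Step 1: A prescribed motion. Let $\mathbf 1$ be the indicator of the arc $(5^\circ,125^\circ)$. Choose a smooth $B$ supported in $(7^\circ,123^\circ)$, with $0\le B\le\mathbf 1\sin\phi$ and $B=\sin\phi$ on $[30^\circ,120^\circ]$. One of the six angles $\pm\phi_j$ always lies in $[60^\circ,120^\circ]$, so $\mathcal SB>0$. For large $V$, set

$$A=V\Big(G\,\frac{\mathcal SB}{\mathcal SG}-B\Big).$$

Then $\mathcal SA=0$. For now, prescribe the motion by

$$G\dot\phi=A+V\,\mathbf 1\sin\phi.\tag{4.4}$$

Its speed is at least $V\mathcal SB/\mathcal SG$. It has the same speed at the six angles $30^\circ,90^\circ,\dots,330^\circ$.

A *brake* replaces $A(\phi)$ by $A(\phi)-q(\phi)+q(\phi-120^\circ)$, where $q\ge0$ is smooth and supported in a short arc. This preserves $\mathcal SA=0$. It lowers the speed on the arc and raises it on a translate. By dividing the speed by $1$ plus a multiple of a bump function, we can give the arc any longer transit time, with $q$ depending continuously on that time.

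Put brakes on arcs of length $1/V$ around $180^\circ$ and $10^\circ$, with transit times $1$ and $t_1$, respectively.

Step 2: The template supplies the indicator. Let $u_*=X_1(140^\circ)$. Start at $\phi=140^\circ$ with $(u,w)=(u_*,\ell(u_*))$, and follow one turn. As $V\to\infty$, the time spent outside the two brakes tends to zero. Hence $u,w,\dot w$ converge uniformly to the response to the input $X_1(180^\circ)$ for time $1$, followed by $X_1(10^\circ)$ for time $t_1$.

This limiting response satisfies

$$\gamma\ddot w+\dot w=\ell'(u)\dot u.$$

During the first stage $\dot u<0$, so $\dot w<0$ on $(0,1]$. During the second stage $\dot u>0$, so $e^{t/\gamma}\dot w$ increases. If that stage were continued indefinitely, $w$ would tend to $\ell(X_1(10^\circ))>w(1)$. Thus $w$ first continues to fall, and then returns to $w(1)$ exactly once, with positive derivative.

For large $V$, the intermediate value theorem therefore gives a $t_1$, close to this return time, for which $w$ has the same value $w_*$ at $\phi=365^\circ$ and at $\phi=485^\circ$. By the convergence of $w$ and $\dot w$, both crossings are transversal, and $w<w_*$ precisely between them. Also $w_*<\ell(u_*)$, and $\ell(u)>w>w_*$ at the end of the turn.

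Fix such $V$ and $t_1$. The prescribed motion now solves system 4.3 with $\mu_1=-10V$ below $w_*$ and $\mu_1=0$ above $w_*$.

Smooth this step monotonically in a narrow interval around $w_*$. The vector field stays bounded and the crossings are transversal, so the solution changes uniformly little. It meets the smoothing interval only within $1^\circ$ of $5^\circ$ and $125^\circ$. There $A>0$ and $X_1'\mu_1\ge0$, so $\dot\phi>0$. Elsewhere equation 4.4 still holds.

Step 3: Closing the orbit. Choose $w^+$ above the smoothing interval but below both $\ell(u_*)$ and the final value of $w$. The turn ends in the interior of

$$\mathcal K=\{(u,w)\in[0,1]^2:\ \ell(u)\ge w^+,\ w\ge w^+\}.$$

On $\mathcal K$ we have $\mu_1=0$, and $\mathcal K$ is forward invariant while $\phi$ is near $140^\circ$.

Put a third brake, with transit time $t_0$, on the arc of length $1/t_0$ ending at $140^\circ$. During this passage the $(u,w)$ equations are driven by a fixed input close to $u_*$, and they forget their initial values exponentially. As $t_0\to\infty$, the passage map on $\mathcal K$ therefore tends in $C^1$ to the constant $(u_*,\ell(u_*))$.

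The rest of the turn changes by $o(1)$ in $C^1$, because the affected arcs take vanishing time and $\mu_1=0$ on them. So, near $(u_*,\ell(u_*))$, the return map to $\phi=140^\circ$ tends in $C^1$ to that same constant.

For large $t_0$ we obtain a hyperbolic attracting orbit, of period $\omega>t_0$. Its basin contains all of $\mathcal K$ over the entrance of the third brake. This includes points with $u=1$ and $w<1$.

Step 4: Contraction on average. Let $\chi'>0$ approximate a unit point mass at $0$. Over one period, the measure $\nu_j(\phi(t))\,dt$ concentrates at the six angles $30^\circ,90^\circ,\dots,330^\circ$. The speeds there are equal. Up to a common positive factor, the limiting masses are therefore $3b(X_j)$ at the two angles where $\cos\phi_j=0$, and $-6b(X_j)$ at the other four.

Each positive mass is preceded, $60^\circ$ earlier, by a negative mass at which $X_j$ differs by $\sqrt3/20<0.1$. By condition 4.2, the negative mass is larger in absolute value. This gives C1.

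For C2, the starting angle is near $5^\circ$ or $125^\circ$. Then $\nu_1<0$ from the start until after the first mass, which lies at $30^\circ$ or $150^\circ$. From there on, all partial sums of the masses are negative, by the same pairing. Since $\nu_1$ has constant sign near each of the six angles, C2 holds when $\chi'$ is sufficiently concentrated. ∎

Choose distinct $\bar v_4,\dots,\bar v_r\in(0.71,0.74)$, and put $s=\sum_{j\le r}\bar v_j$. A *constrained system* has the form

$$
\begin{gathered}
\dot v_j=b(v_j)[g_j(v_j)+\psi_j(w_j)-F],\qquad \sum_j v_j=s,\\
\beta\dot u_j=v_j-u_j,\qquad \gamma\dot w_j=\ell(u_j)-w_j.
\end{gathered}\tag{4.5}
$$

The functions $g_j,\psi_j$ are smooth, and the $\psi_j$ are nondecreasing. The scalar $F$ is determined by $\sum_j\dot v_j=0$.

**Lemma 2.** *Realization of the circle: Suppose a phase system has a hyperbolic attractor that contracts on average. Then some constrained system has an orbit equivalent hyperbolic attractor. On it, $v_j$ is as close as desired to $X_j(\phi)$ for $j\le3$, and to $\bar v_j$ for $j\ge4$. Moreover, for each $j$, the linear system*

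$$
\dot{\tilde v}=b(v_j)g_j'(v_j)\tilde v+\psi_j'(w_j)\tilde w,\qquad
\beta\dot{\tilde u}=b(v_j)\tilde v-\tilde u,\qquad
\gamma\dot{\tilde w}=\ell'(u_j)\tilde u-\tilde w\tag{4.6}
$$

*is exponentially stable, uniformly over solutions in the attractor.*

**Proof.** Step 1: Preparation. By P1, we may replace $A$ by a partial sum of its Fourier series and add a small positive multiple of $\cos3\phi$ to each $P_j$. Then $P_j$ has positive derivative as a function of $\cos3\phi$.

The identity $\mathcal SA=0$ says that $A$ has no terms $\cos3l\phi$ with $l\ge0$. If $3\nmid l$, the functions $\sin l\phi_1$ and $\sin l\phi_2$ span both $\sin l\phi$ and $\cos l\phi$. Each $\sin l\phi_j$ is $X_j'$ times a polynomial in $X_j$. Hence

$$A=\sum_{j\le3}X_j'\,g_j^0(X_j)$$

for some polynomials $g_j^0$. Put $g_j^0=0$ for $j\ge4$.

Step 2: An attracting circle. For small $\xi>0$, define

$$Y_j=X_j-\frac\xi3\sum_{l\ge4}P_l\quad(j\le3),\qquad Y_j=\bar v_j+\xi P_j\quad(j\ge4).$$

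This is an embedded circle in the hyperplane $\sum v_j=s$. There are smooth functions $Q_j$ such that

$$Q_j(Y_j(\phi))=\chi(\cos3\phi)\qquad(1\le j\le r).\tag{4.7}$$

For $j\ge4$ this follows from step 1, and $Q_j'(Y_j)\ge c/\xi$ for some $c>0$. For $j\le3$, use the identity $\cos3\phi=4\cos^3\phi_j-3\cos\phi_j$. It shows that, for small $\xi$, $Y_j$ is a function of $\cos\phi_j$ with positive derivative. It also gives

$$-b(Y_j)Q_j'(Y_j)\to\nu_j\quad\text{uniformly as }\xi\to0\qquad(j\le3).\tag{4.8}$$

Consider the quadratic form $\sum_jQ_j'(Y_j)e_j^2$ on the space $\sum_je_j=0$. We claim that, for small $\xi$, it is positive semidefinite with kernel spanned by $Y'(\phi)$. Differentiating equation 4.7 shows that $Y'$ is in the kernel.

On the plane $e_1+e_2+e_3=0$, the form $\sum_{j\le3}(12\cos^2\phi_j-3)e_j^2$ has the kernel vector $(\sin\phi_j)_{j\le3}$. Its trace is

$$\tfrac23\sum_{j\le3}(12\cos^2\phi_j-3)=6.$$

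It is therefore positive on the line orthogonal to that vector.

It follows that, for small $\xi$, the full form is positive definite on the codimension-one subspace $\sum_{j\le3}e_j\sin\phi_j=0$. Otherwise, take unit vectors in that subspace on which the form is nonpositive, with $\xi\to0$. Their components with $j\ge4$ tend to zero, and a limit point contradicts the preceding paragraph. This proves the claim.

Step 3: Reduction. Set

$$g_j=g_j^0-\Lambda Q_j,\qquad \psi_1=\mu_1,\qquad\psi_2=\psi_3=0,\qquad
\psi_j(w)=\frac1\xi\,\mu_j\Big(\frac{w-\ell(\bar v_j)}{\xi\ell'(\bar v_j)}\Big)\quad(j\ge4).$$

The terms of order $\Lambda$ in system 4.5 form the negative gradient of $\Lambda\sum_j\int Q_j\,dv_j$ on the hyperplane, in the metric $\sum_je_j^2/b(v_j)$. By step 2, the circle consists of equilibria of this field and attracts in all normal directions. So P3 applies as $\Lambda\to\infty$. Orthogonal projection onto the circle gives

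$$\Big(\sum_j\frac{(Y_j')^2}{b(Y_j)}\Big)\dot\phi=\sum_jY_j'\,[g_j^0(Y_j)+\psi_j(w_j)].$$

For $j\ge4$, use the variables $(u_j-\bar v_j)/\xi$ and $(w_j-\ell(\bar v_j))/(\xi\ell'(\bar v_j))$. As $\xi\to0$, the reduced system converges in $C^1$ on compact sets to system 4.3, together with the equations for $u_2,w_2,u_3,w_3$. These four equations are contracting and do not feed back. By P1–P3, we obtain the attractor on taking first $\xi$ small and then $\Lambda$ large.

Step 4: Stability of system 4.6. Below, $c$ and $K$ are positive constants independent of $\Lambda$. We have $bg_j'=-\Lambda bQ_j'+O(1)$. For $j\le3$, apply equation 4.8 and C1 on successive intervals of length $\omega$. For $j\ge4$, use $Q_j'>0$. In both cases,

$$\int_{t'}^tb(v_j)g_j'(v_j)\le K\Lambda-c\Lambda(t-t')\qquad(t'\le t).$$

The term $K\Lambda$ can be omitted whenever $\psi_j'(w_j(t'))\ne0$. This is immediate for $j\ge4$ and vacuous for $j=2,3$. For $j=1$, split $[t',t]$ into an initial interval shorter than $\omega$, where C2 applies, followed by intervals of length $\omega$.

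Variation of constants now gives

$$|\tilde v(t)|\le e^{K\Lambda-c\Lambda t}|\tilde v(0)|+K\int_0^te^{-c\Lambda(t-t')}|\tilde w(t')|\,dt'.$$

Fix $0<\sigma<\min\{1/\beta,1/\gamma\}$, and let $\|f\|$ be the supremum of $e^{\sigma t}|f(t)|$ over an arbitrary bounded interval starting at $0$. For large $\Lambda$,

$$\|\tilde v\|\le e^{K\Lambda}|\tilde v(0)|+\frac K\Lambda\|\tilde w\|,\qquad
\|\tilde w\|\le K\big(|\tilde u(0)|+|\tilde w(0)|+\|\tilde v\|\big).$$

The second bound also holds for $\|\tilde u\|$. Once $\Lambda>2K^2$, all three norms are bounded by a fixed multiple of the initial data, independently of the interval. ∎

For an integer $k\ge1$, define

$$b_k(v)=v\Big(1+\frac{(L-2)v}{1+ks}\Big).$$

**Lemma 3.** *Realization by a graded pair: Take a constrained system from lemma 2. Assume either that $b(v)=v$, $\delta$ is fixed, and $k$ is large, or that $b=b_1$, $k=1$, and $\delta$ is small. Divide $m=kr$ channels into $r$ groups of size $k$. Then, for some graded pair and a nonempty open set of signals, equations 3.2 have an orbit equivalent hyperbolic attractor. On it, the similarity of each channel in group $j$ is as close as desired to $v_j$.*

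**Proof.** Step 1: The similarity functions. Put $R=(1+ks)/\delta$, which is large in both cases. Introduce a variable $v_i$ for each channel by

$$z_i=\frac{Lv_i}{1+ks+(L-2)v_i}.\tag{4.9}$$

This is increasing in $v_i$, and it maps $(0,1)$ into $(0,1)$ because $s>1$. The equation for $z_i$ becomes

$$\delta\dot v_i=\frac{b_k(v_i)}{v_i}\big[(1+ks)h_i-(1+H)v_i\big].$$

Choose disjoint compact intervals $\mathcal J_j\subset(0.2,0.96)$ whose interiors contain the ranges of the $v_j$. Choose $\bar w<1$ above all values of the $w_j$ on the attractor. Give group $j$ a common signal $a_j$, with $a_{j+1}(1-\bar w)>a_j$.

Adding a constant to $\psi_j$ and subtracting it from $g_j$ does not change system 4.5. We may therefore assume $\psi_j(0)>\psi_{j+1}(\bar w)$. Define

$$
\begin{aligned}
M(a_j(1-w))&=0.98\,e^{\psi_j(w)/R},&&0\le w\le\bar w,\\
N(z(v))&=v\,e^{g_j(v)/R}/0.98,&&v\in\mathcal J_j.
\end{aligned}
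$$

Each function is prescribed on disjoint intervals. For large $R$, all the values lie in $(0,1)$, $M$ is nonincreasing, and $N$ is increasing, with strict inequalities across the gaps. Hence they extend to a graded pair.

For a channel $i$ in group $j$, put $\Theta_i=g_j(v_i)+\psi_j(w_i)$. Then

$$h_i=v_ie^{\Theta_i/R},\qquad
\dot v_i=b_k(v_i)\Big[R(e^{\Theta_i/R}-1)-\frac{H-ks}{\delta}\Big].\tag{4.10}$$

Step 2: Synchronous solutions. The states in which all channels of each group agree form an invariant manifold. On it,

$$\frac{H-ks}{\delta}=\frac k\delta\Big(\sum_jv_j-s\Big)+\frac{k}{1+ks}\sum_jv_jR(e^{\Theta_j/R}-1).$$

In both cases of the lemma, P3 applies with small parameter $\delta/k$. The fast field has components $-b(v_j)(\sum_lv_l-s)$. It vanishes on $\sum_lv_l=s$, where its nonzero eigenvalue is $-\sum_lb(v_l)$.

We have $R(e^{\Theta/R}-1)\to\Theta$ and $h_j\to v_j$. Projection along $(b(v_j))_j$ therefore gives exactly system 4.5. So the synchronous manifold contains the required attractor.

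Step 3: Differences within groups. At a synchronous solution, consider variations whose sum over each group is zero. They leave $H$ unchanged to first order, and they form an invariant complement to the synchronous directions.

Let $\tilde v$ be the variation of $v_i$ divided by $b_k(v_i)$. Equation 4.10 gives

$$\dot{\tilde v}=e^{\Theta_j/R}\big[b_k(v_j)g_j'(v_j)\tilde v+\psi_j'(w_j)\tilde w\big].$$

The variation of $h_i$ is $b_k(v_j)\tilde v+O(1/R)(|\tilde v|+|\tilde w|)$. Thus, for each $j$, these variations obey $k-1$ copies of a system that converges to system 4.6.

Uniform exponential stability is equivalent to contraction over one fixed time, so it persists. By P2, the set is a hyperbolic attractor in the full state space. By P1, it persists for all nearby signals. ∎

We can now prove theorem 1. Take $r=3$, so that $s=1.8$. Take $b(v)=v$ in case a and $b=b_1$ in case b. For the arguments allowed in condition 4.2, each factor of $b_1(v)=v(1+(L-2)v/2.8)$ changes by a ratio of at most $1.4$. Since $1.4^2<2$, the condition holds in both cases.

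Lemmas 1 to 3 give a hyperbolic attracting periodic orbit on which the similarities in group $j$ are close to $X_j(\phi)$. The range of $X_j$ has length $1/5$. Since the $h_i$ and $v_i$ are nonconstant, so are the $u_i$, $w_i$, and $z_i$. This proves part i.

Let $\theta$ be the value of equation 4.9 at $v_i=0.35$. The inequality $\theta<L/(L+m-1)$ is equivalent to $0.35(m+1)<1+0.6m$, which holds. Groups 2 and 3 always lie above $\theta$. Group 1 lies above it near $\phi=0$ and below it near $\phi=\pi$. This proves part ii.

For part iii, take the basin point from lemma 1, and add $u_2=u_3=1$ and any $w_2,w_3\in(0,1)$. Along its forward orbit the $w_j$ are bounded away from $1$, so we may choose $\bar w$ in lemma 3 to cover this orbit too. Each use of P1–P3 preserves attraction of this point. Hence the basin for equations 3.2 contains a point with all $u_i=1$, that is, with zero delays. Along its orbit $H/m$ stays close to $0.6$. The same holds for all nearby initial weights.

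Now consider system 3.1. For $t\ge0$, both $f_p(x_i(t))$ and $f_p(x_i(t-\tau_{ij}))$ differ from $a_i$ by $O(e^{-(t+1-E)/\epsilon_p})$. The weights of an inactive neuron are constant. For small $\epsilon_p$, the first inequality in condition 4.1 therefore makes $\dot y_j<0$ at $y_j=\eta_c$, as long as $j\ne J$ is inactive. So no such neuron is ever activated.

The second inequality makes $y_J$ reach $\eta_c$ in time $O(\epsilon_c)$. After that, $\epsilon_c\dot y_J\ge1-2y_J$, so $J$ remains active.

At activation, its weights are unchanged and its delays are $O(\epsilon_c)$. From then on, they satisfy equations 3.2 with an error that is uniformly small and tends to zero. A smooth Lyapunov function on the basin (Wilson, 1969) shows that they approach the periodic orbit. They also stay close to the unperturbed forward orbit, so $\sum_ih_{iJ}>m/2$ and no reset occurs. ∎

## 5 Proof of Theorem 2

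We add groups that exchange information once per turn, during a short passage near $\phi=0$. Varying the speed within this passage produces an arbitrary connection matrix.

**Lemma 4.** *Prescribed return map: For $\Phi$ and $\mathcal A_0$ as in theorem 2, some phase system has a hyperbolic attractor that contracts on average and is orbit equivalent to the suspension of $\Phi|_{\mathcal A_0}$.*

**Proof.** Step 1: A recurrent network. Take an orbit from lemma 1, with period $\omega$. The time-$\omega$ map of $\beta\dot u=-u$, $\gamma\dot w=u-w$ is

$$\mathcal L(u,w)=(\lambda_1u,\ \lambda_3u+\lambda_2w),\qquad \lambda_1=e^{-\omega/\beta},\quad\lambda_2=e^{-\omega/\gamma},\quad\lambda_3>0.$$

Put $\lambda=\lambda_1\lambda_2$. Choose $\omega$ so large that $\lambda\|D\Phi^{-1}\|<1$ on $\mathcal A_0$, and consider the Hénon-type recurrence

$$y_{n+1}=\Phi(y_n)+\lambda[\Phi^{-1}(y_n)-y_{n-1}].\tag{5.1}$$

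The quantity $e_n=\Phi^{-1}(y_n)-y_{n-1}$ satisfies

$$e_{n+1}=\Phi^{-1}(\Phi(y_n)+\lambda e_n)-y_n.$$

So the manifold $e=0$ is invariant and normally contracting, and the dynamics on it is $\Phi$. By P2, recurrence 5.1 has a hyperbolic attractor conjugate to $\Phi|_{\mathcal A_0}$.

Networks with one hidden layer of $\tanh$ units are $C^1$-dense on compact sets (Hornik, 1991). Choose matrices $U,W$ and a vector $\vartheta$ such that $U\tanh(Wy+\vartheta)$ is $C^1$-close, near $\mathcal A_0$, to

$$\Phi(y)+\lambda\Phi^{-1}(y)-(\lambda_1+\lambda_2)y.$$

Adding units with zero output weights, we may assume $W$ is injective. Index the units by $4,\dots,r$, put $\Xi=WU/\lambda_3$, and consider the diffeomorphism

$$(u,w)\mapsto\mathcal L\big(u+\Xi\tanh(w+\vartheta),\,w\big),\qquad u,w\in\mathbb R^{r-3}.\tag{5.2}$$

Eliminating $u$ gives the equivalent recurrence

$$w_{n+1}=WU\tanh(w_n+\vartheta)+(\lambda_1+\lambda_2)w_n-\lambda w_{n-1}.$$

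The subspace where $w_n$ and $w_{n-1}$ lie in the range of $W$ is invariant. Writing $w_n=Wy_n$ there gives a small perturbation of recurrence 5.1. The map induced on the quotient is linear, with eigenvalues $\lambda_1,\lambda_2<1$. By P1 and P2, map 5.2 has a hyperbolic attractor conjugate to $\Phi|_{\mathcal A_0}$.

Step 2: Encoding the matrix in a speed. Let $p(\zeta)$ be a smooth even function, supported in $[-1,1]$, nonincreasing in $|\zeta|$, and equal to $1$ near $0$. Put

$$p_j=p^{4^j}+p^{2\cdot4^j},\qquad 4\le j\le r.$$

We claim that the functions $p_jp_l'$, over all ordered pairs $(j,l)$, are linearly independent. Each is $p'$ times a polynomial in $p$. A sum of two powers of $2$ determines its summands, so different unordered pairs involve disjoint sets of monomials.

For $j\ne l$, take the ratio of the coefficient of $p^{4^j+2\cdot4^l-1}$ to that of $p^{4^j+4^l-1}$. It is $2$ for $p_jp_l'$ and $1$ for $p_lp_j'$. This proves the claim.

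Some linear combination $f$ of these functions therefore has any prescribed integrals against them. The functions are odd, so adding a constant to $f$ does not change those integrals. Add a constant large enough to make $f$ positive, and call the result $A_*^{-2}$. In this way we obtain a smooth $A_*>0$ with

$$-\frac{G(0)}\beta\int_{-1}^1\frac{p_jp_l'}{A_*^2}\,d\zeta=\Xi_{jl}\qquad(4\le j,l\le r).\tag{5.3}$$

For uniformly small functions $\hat\mu_l$, define

$$\Delta_j(w)=\frac{G(0)}\beta\int_{-1}^1\frac{p_j\,d\zeta}{A_*+\sum_lp_l'\hat\mu_l(w_l)},$$

and consider the map

$$(u,w)\mapsto\mathcal L(u+\Delta(w),w).\tag{5.4}$$

When all $\hat\mu_l=0$, this map is affine and has a unique fixed point $(u^0,w^0)$. For large $Z$, choose the increasing functions

$$\hat\mu_l(w_l)=Z^{-1}\tanh\big(Z(w_l-w_l^0)+\vartheta_l\big).$$

Use the variables $Z(u-u^0)$ and $Z(w-w^0)$, and expand the denominator in $\Delta_j$. By equation 5.3, map 5.4 converges in $C^1$ to map 5.2 as $Z\to\infty$. Fix $Z$ so large that P1 gives map 5.4 the required attractor.

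Step 3: Insertion into the rotation. Let $\kappa>0$ be small. Near each multiple $\phi^0$ of $120^\circ$, write $\phi=\phi^0+\kappa^2\zeta$. For $j\ge4$, set

$$P_j(\phi)=\kappa^{-1}p_j(\zeta),\qquad \mu_j=\kappa^4\hat\mu_j,$$

with $P_j=0$ elsewhere. Each $P_j$ is a smooth nondecreasing function of $\cos3\phi$.

By lemma 1, $A(0)>0$. We may therefore use a brake on the arc $|\zeta|\le2$ at $\phi^0=0$ to arrange that $A=\kappa A_*(\zeta)$ for $|\zeta|\le1$, and that $A\ge c\kappa$ on the rest of the arc, with $c>0$ fixed. The result is a phase system.

We compute its return map to $\phi=-2\kappa^2$. We take $(u_1,w_1)$ near the periodic point and the other variables in a fixed compact set. Near $\phi=0$ we have $\mu_1(w_1)=0$, so for $|\zeta|\le1$,

$$\frac{dt}{d\zeta}=\frac{\kappa\,G(\kappa^2\zeta)}{A_*+\sum_lp_l'\hat\mu_l(w_l)},\qquad
\beta\frac{du_j}{d\zeta}=\frac{G(\kappa^2\zeta)\,(p_j-\kappa u_j)}{A_*+\sum_lp_l'\hat\mu_l(w_l)}\quad(j\ge4).$$

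The $\zeta$-derivatives of $u_1$ and of all the $w_j$ are $O(\kappa)$. These estimates also hold after differentiation in the state variables. Thus the passage map tends in $C^1$ to the map that adds $\Delta_j(w)$ to each $u_j$, $j\ge4$, and fixes the other variables.

The passages through $1\le|\zeta|\le2$ take time $O(\kappa)$, with all $P_j=0$. Near $120^\circ$ and $240^\circ$, the function $\mu_1$ is locally constant and the speed is bounded below independently of $\kappa$. Those passages take time $O(\kappa^2)$ and change $u_j$ by $O(\kappa)$. All these passage maps tend to the identity in $C^1$.

On the rest of the turn, $(\phi,u_1,w_1)$ obeys the system of lemma 1, and the new variables decay linearly.

The return map therefore converges in $C^1$ to a skew product over the contracting return map of lemma 1. On the fiber over the fixed point, it equals map 5.4. By P2 and P1, for small $\kappa$ the return map has a hyperbolic attractor conjugate to $\Phi|_{\mathcal A_0}$.

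Along the corresponding attractor of the flow, $(\phi,w_1)$ is uniformly close on $[0,\omega]$ to a time translate of the periodic solution. This is because the exceptional passages take vanishing time. Hence C1 and C2 persist. ∎

Apply lemma 4 with $b(v)=v$, and then lemmas 2 and 3. On the resulting attractor, $H/m$ is close to $s/r\ge0.6$. This proves theorem 2. ∎

## 6 Proof of Theorem 3

For part v, write

$$\delta\dot z_i=[L(1-z_i)+z_i]h_i-\Big(1+\sum_{l\ne i}h_l\Big)z_i.$$

Each $h_i$ is nondecreasing in $w_i$ and $z_i$. If $m\le2$, the flow therefore preserves the coordinatewise order, with the order reversed on the second channel.

Distinct points of a periodic orbit are incomparable. Indeed, suppose a time-$t$ map takes $p$ to $p'\ge p$. Its iterates of $p$ are then nondecreasing and return arbitrarily close to $p$, so $p'=p$.

Now suppose the orbit is attracting, and take nearby distinct points $p,p'$ on it. Their supremum lies in the cube and in the basin. Its iterates under the period map accumulate at a point of the orbit that dominates both $p$ and $p'$. This contradicts incomparability.

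For part vi, we have $\gamma\dot w_i=1-w_i$. On a recurrent solution, therefore, $w_i=1$ and $h_i=N(z_i)$. The function $g(z)=[L-(L-2)z]N(z)/z$ extends continuously to $0$. Put

$$\mathcal V=H+\frac{H^2}2-\sum_i\int_0^{z_i}g(z)N'(z)\,dz.$$

Since $\delta\dot z_i=z_i[g(z_i)-1-H]$, we get

$$\delta\dot{\mathcal V}=-\sum_iN'(z_i)\,z_i\,[g(z_i)-1-H]^2\le0.$$

On a recurrent solution every summand vanishes, so every $h_i$ is constant. Then each $u_i$ and $z_i$ solves a scalar autonomous equation. Being recurrent, it is constant.

For part vii, suppose $\lambda$ is an eigenvalue with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$. Let tildes denote variations along an eigenvector, and put $\Omega=(1+\beta\lambda)(1+\gamma\lambda)$. Eliminating $\tilde u_i$ and $\tilde w_i$ gives

$$(1-q_i/\Omega)\tilde h_i=p_i\tilde z_i,\qquad
(\delta\lambda+A_i)\tilde z_i=[L-(L-2)z_i]\tilde h_i-z_i\tilde H.$$

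Here $p_i=MN'\ge0$ and $q_i=-a_iM'N\ell'\ge0$ are evaluated at the equilibrium, and

$$A_i=1+H+(L-2)h_i\ge1+(L-1)h_i\ge\min\{1,L\}.$$

Therefore $Z_i\tilde h_i=-p_iz_i\tilde H$, where

$$Z_i=(\delta\lambda+A_i)(1-q_i/\Omega)-p_i[L-(L-2)z_i].$$

For $x\ge0$, the function $\arg(1+x\lambda)$ has derivative $\operatorname{Im}\lambda/|1+x\lambda|^2$. It is thus increasing and concave, and it vanishes at $0$. Since $\delta/A_i\le\beta+\gamma$,

$$0<\arg(\delta\lambda+A_i)\le\arg(1+\beta\lambda)+\arg(1+\gamma\lambda)=\arg\Omega<\pi.$$

Hence $\operatorname{Im}Z_i\ge\delta\operatorname{Im}\lambda>0$. Summing the equations for $\tilde h_i$ gives

$$\Big(1+\sum_i\frac{p_iz_i}{Z_i}\Big)\tilde H=0.$$

The factor in parentheses either equals $1$ or has negative imaginary part. So $\tilde H=0$, and all $\tilde h_i=0$. The whole eigenvector then vanishes, a contradiction. ∎

## 7 Conclusion

With binary similarity, the analysis of Wu et al. (2011) shows that each $h_{ij}$ keeps its initial value. The feedback from similarity through delay to template is then inactive. A graded measure activates it, and monotonicity of $M$ and $N$ is too weak to control the result. This remains true for arbitrarily fast delay adaptation and arbitrarily slow template learning. For instance, the values $\alpha=2$, $E=0.5$, $\beta=0.01$, $\gamma=1$, $\delta=0.1$, $L=2$ used in their simulations admit no Hopf bifurcation, yet theorems 1 and 2 both apply to them.

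The examples have limits. The functions $M$ and $N$ are constructed after the network parameters are given. We do not estimate the sizes of the basins or the required dimensions. In theorem 2, the prescribed dynamics occupies a thin tube around a cycle, and we do not assert that its basin contains states with zero delay.

Our results thus leave room for convergence theorems that restrict $M$ and $N$, or that choose the time constants in terms of them. They show that any convergence theorem valid in all dimensions, for a fixed positive signal loss and unrestricted positive signals and initial weights, must do one of these things.

## Appendix: Persistence of Hyperbolic Attractors

We use the following standard facts. For P1 and the hyperbolic theory behind P2, see Katok and Hasselblatt (1995) and Fisher and Hasselblatt (2019).

**P1: Perturbation.** After a sufficiently $C^1$-small perturbation, a hyperbolic attractor continues to a nearby hyperbolic attractor. The two are conjugate for diffeomorphisms and orbit equivalent for flows. A given compact subset of the basin remains in the basin. Its forward orbits remain in any prescribed neighborhood of the closure of the original ones.

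**P2: Contracting directions.** A hyperbolic attractor within a locally invariant submanifold is a hyperbolic attractor of the whole system if the linearized dynamics normal to the submanifold contracts uniformly and exponentially over it. Indeed, the linearization is block triangular, so the set is hyperbolic. Its unstable manifolds are unchanged, and hence are still contained in it. Similarly, one may append driven variables that contract uniformly and do not feed back. The attractor then lifts to the graph of their unique bounded response.

**P3: Slow manifolds** (Fenichel, 1979). Consider a smooth system

$$\dot x=\varepsilon^{-1}F_0(x)+F_1(x,\varepsilon).$$

Suppose $F_0$ vanishes on a submanifold $\mathcal Z$, and at each point of $\mathcal Z$ the matrix $DF_0$ has $\operatorname{codim}\mathcal Z$ eigenvalues with negative real part. The reduced field is the projection of $F_1(\cdot,0)$ onto the tangent space of $\mathcal Z$, along the range of $DF_0$.

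For small $\varepsilon$, near any compact part of $\mathcal Z$ there is a locally invariant manifold that attracts exponentially, with asymptotic phase. As $\varepsilon\to0$, this manifold converges to $\mathcal Z$, and its vector field converges in $C^1$ to the reduced field. By P1 and P2, a hyperbolic attractor of the reduced field then continues to one of the full system, and a given compact subset of its basin is still attracted.

## References

Brito da Silva, L. E., Elnabarawy, I., & Wunsch, D. C. (2019). A survey of adaptive resonance theory neural network models for engineering applications. *Neural Networks, 120*, 167–203.

Cao, Y., & Wu, J. (2002). Projective ART for clustering data sets in high dimensional spaces. *Neural Networks, 15*, 105–120.

Cao, Y., & Wu, J. (2004). Dynamics of projective adaptive resonance theory model: The foundation of PART algorithm. *IEEE Transactions on Neural Networks, 15*, 245–260.

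Carpenter, G. A., & Grossberg, S. (1987). A massively parallel architecture for a self-organizing neural pattern recognition machine. *Computer Vision, Graphics, and Image Processing, 37*, 54–115.

Cohen, M. A., & Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics, 13*, 815–826.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations, 31*, 53–98.

Fisher, T., & Hasselblatt, B. (2019). *Hyperbolic flows*. European Mathematical Society.

Gan, G., Yin, J., Wang, Y., & Wu, J. (2014). Complex data clustering: From neural network architecture to theory and applications of nonlinear dynamics of pattern recognition. In *BIOMAT 2013*. World Scientific.

Grossberg, S. (1978). Competition, decision, and consensus. *Journal of Mathematical Analysis and Applications, 66*, 470–493.

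Hirsch, M. W. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM Journal on Mathematical Analysis, 16*, 423–439.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks, 4*, 251–257.

Katok, A., & Hasselblatt, B. (1995). *Introduction to the modern theory of dynamical systems*. Cambridge University Press.

Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology, 3*, 5–7.

Vakulenko, S. A. (2000). Dissipative systems generating any structurally stable chaos. *Advances in Differential Equations, 5*, 1139–1178.

Vakulenko, S., & Radulescu, O. (2012). *Flexible and robust patterning by centralized gene networks*. arXiv:1110.4724.

Wilson, F. W. (1969). Smoothing derivatives of functions and applications. *Transactions of the American Mathematical Society, 139*, 413–428.

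Wu, J., Zivari-Piran, H., Hunter, J. D., & Milton, J. G. (2011). Projective clustering using neural networks with adaptive delay and signal transmission loss. *Neural Computation, 23*, 1568–1604.
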